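# The Complexity of Mean-Field Games with Aggregate Shocks via Two-Sided Spectral Dynamics Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of computing an $\varepsilon$-equilibrium of a discrete-time mean-field game with aggregate shocks, given oracle access to the model. No monotonicity, potential structure or weak coupling is assumed. The cost is governed by the dimension $m(\delta)$ of the smallest spectral dynamics embedding that represents the agents' idiosyncratic noise to accuracy $\delta$. It is polynomial in $1/\varepsilon$ exactly when $m$ is bounded, and quasi-polynomial exactly when $m$ is polylogarithmic. For additive Gaussian noise in dimension $d$, our algorithm and our lower bound meet at

$$\exp\Theta\!\left(\frac{\log^{d+1}(1/\varepsilon)}{(\log\log(1/\varepsilon))^{d}}\right).$$

The algorithm also comes within $\varepsilon$ of the welfare of the best exact equilibrium.

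## I. Introduction

Computing the equilibrium of a large population that faces both individual and aggregate risk is a central problem in macroeconomics [3] and in mean-field game theory [4]. Each agent must forecast the distribution of all the others, which is a random, infinite-dimensional state. Krusell and Smith [3] replace it by a few moments. Their method is widely used but has no general guarantee. Achdou, Buera, Lasry, Lions and Moll [5] list efficient, provably convergent schemes for models with aggregate shocks among the open questions of the field.

Algorithms with guarantees restrict how agents interact. They need monotonicity [6], a contraction [7], a potential [8] or submodularity [9]. Without such conditions, even finite-state games are PPAD-hard when the states are part of the input [10]. One can always truncate the tree of shock histories and discretize. This leaves a fixed-point problem with $\mathrm{poly}(1/\varepsilon)$ unknowns, for which only exponential time bounds are known.

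For a single controller, Ren, Ren, Ma, Li and Dai [1], building on [2], found structure in the noise instead. The noise factorizes the transition kernel, whatever the drift. Truncating the factorization represents the value function of every policy in one finite-dimensional space. We use both factors of this *spectral dynamics embedding*. One compresses the continuation values that travel backward in time, and the other compresses the distributions that travel forward. Equilibrium then becomes a set of local constraints on short vectors, and dynamic programming can solve these.

**Our contributions.** Let $m(\delta)$ be the least dimension of an embedding of the noise with accuracy $\delta$.

- We find an $\varepsilon$-equilibrium of nearly maximal welfare at cost $(m/\varepsilon)^{O(m)}$, where $m=m(\varepsilon^{O(1)})$ (Theorem 1). Drift and rewards need only be measurable in the individual state.
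- We show that every randomized algorithm needs $\varepsilon^{-\Omega(n)}$ queries to find any $\varepsilon$-equilibrium, where $n=\min\{m(\varepsilon^{1/12}),\varepsilon^{-1/12}\}$, once $n$ exceeds a constant (Theorem 2). This holds for every noise law, even without aggregate risk.
- We classify the polynomial and quasi-polynomial cases, and obtain matching bounds for Gaussian noise (Corollary 1).

To our knowledge, this is the first subexponential guarantee for continuous-state games with aggregate shocks and arbitrary Lipschitz interaction. The results concern discrete time and noise that has a density. They do not cover the continuous-time models of [5], or the finite-valued employment shocks of [3].

### A. Related Work in Equilibrium Computation

Adding promised values to the state goes back to Kydland and Prescott [11] and to Abreu, Pearce and Stacchetti [12]. Miao [13] pairs the distribution with a value function, and Feng et al. [14] compute with such enlarged states. These are the closest antecedents of our algorithm. Our search through tables also resembles the algorithm for games on trees in [15]. What we add is a bound on the size of the enlarged state, and a proof that no other method does essentially better.

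Fukushima and Waki [16] use low-rank transitions to shorten promises in dynamic contracts. For games with finitely many players, He and Sun [17] derive existence from finite decompositions of the kernel, while [18] and [19] approximate by finite games.

The lower bound adapts the hidden-path construction of Hirsch, Papadimitriou and Vavasis [20]. Randomized versions appear in [21], and two-register encodings in [22]. We link that construction to the embedding dimension through the maximal-volume principle [23].

## II. Problem Setup and Preliminaries

### A. Mean-Field Games with Aggregate Shocks

A *noise law* is a jointly measurable family $(p_x)_{x\in\mathcal X}$ of probability densities on $\mathbb R^d$. The main example is $p_x=\mathcal N(x,\sigma^2I_d)$ with $\|x\|\le R$.

The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The aggregate shock $z_t$ is a Markov chain on a finite set $\mathcal Z$, with transition matrix $P$ and given $z_0$. We write $h=(z_0,\dots,z_t)$ for a history of positive probability, $z$ for its last entry, and $hz'$ for its extension by $z'$.

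Suppose the population has density $\mu$. An agent in state $s$ who plays $a$ earns $r(s,a,z,\mu)\in[-1,1]$. Independently of the next shock, the agent moves to

$$s'\sim p_{f(s,a,z,\mu)} .$$

In the Gaussian case this is $s'=f+\text{noise}$, as in [1]. Initial states have a given density $p_{x_0}$. A second function $\bar r(s,a,z,\mu)\in[-1,1]$ measures welfare. The functions $f,r,\bar r$ are measurable in $s$.

A policy $\pi=(\pi_h(a|s))_h$ generates the flow

$$\mu_{z_0}=p_{x_0},\qquad \mu_{hz'}=\mathbb E_{s\sim\mu_h,\,a\sim\pi_h}\big[p_{f(s,a,z,\mu_h)}\big].$$

Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Let $J(\pi';\pi)$ be the expected discounted reward of one agent who follows $\pi'$ against the flow of $\pi$. The deviation $\pi'$ may use the agent's entire past. We call $\pi$ an *$\varepsilon$-equilibrium* if

$$\sup_{\pi'}J(\pi';\pi)\le J(\pi;\pi)+\varepsilon ,$$

and an *exact* equilibrium if this holds with $\varepsilon=0$. The welfare $W(\pi)$ is the expected discounted sum of $\bar r$ under $\pi$.

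For uniformly bounded functions $v_h$, define

$$(\mathcal Tv)_h(s,a)=r(s,a,z,\mu_h)+\gamma\sum_{z'}P(z,z')\int v_{hz'}\,p_{f(s,a,z,\mu_h)} .$$

Telescoping gives

$$J(\pi';\pi)=\mathbb E\,v_{z_0}(s_0)-\mathbb E_{\pi'}\sum_{t\ge0}\gamma^t\big[v_{h_t}(s_t)-(\mathcal Tv)_{h_t}(s_t,a_t)\big].\tag{1}$$

The optimal values against the flow satisfy $Q=\mathcal TV$, $V_h=\max_aQ_h$ and $|V_h|\le H$.

### B. Model of Computation

An algorithm learns $f,r,\bar r$ only by querying them at points $(s,a,z,\mu)$. It knows everything else. It returns a program that draws actions and may make further queries. Its *cost* is the worst-case number of queries and real arithmetic operations (including exponentials and rounding) needed to produce the program and to run it at one date.

The noise law is fixed. Tables derived from it may be prepared in advance, and evaluating or sampling an object derived from it costs one operation. For Gaussian noise, Appendix C constructs these objects within the stated cost.

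## III. Equilibrium Computation with Spectral Dynamics Embedding

### A. Two-Sided Spectral Dynamics Embedding

The equilibrium flow is unknown and agents may deviate from it. We therefore ask the factorization to be accurate uniformly in $x$.

**Definition 1.** Let $0<\delta<1$. A *$\delta$-embedding of dimension $m$* is a measurable map $\phi:\mathcal X\to\mathbb R^m$ together with a vector $\psi\in L^1(\mathbb R^d)^m$ such that

$$\sup_x\|p_x-\phi(x)^\top\psi\|_1\le\delta .$$

The least such dimension is $m(\delta)$, which may be infinite.

We normalize so that $\|\psi_i\|_1\le1$ and $|\phi_i|\le b$, where $b\ge1$. One can always take $b=2$. Indeed, by Auerbach's lemma, the span of the $\psi_i$ has a basis of unit vectors whose coordinate functionals have norm one. As in [1], the truncated kernel need not be positive.

Write $\langle v,\psi\rangle=(\int v\psi_i)_{i\le m}$, and define two seminorms on $\mathbb R^m$:

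$$|w|_\phi=\sup_x|\phi(x)^\top w|\le bm\|w\|_\infty,\qquad |y|_\psi=\|y^\top\psi\|_1\le m\|y\|_\infty .$$

The algorithm needs their values only to accuracy $\delta$.

**Lemma 1 (Linear representation of values and distributions).**

(a) For bounded $v$ and all $x$, we have $\big|\int vp_x-\phi(x)^\top\langle v,\psi\rangle\big|\le\delta\|v\|_\infty$. Hence $|\langle v,\psi\rangle|_\phi\le2\|v\|_\infty$.

(b) For random $x$, we have $\|\mathbb Ep_x-(\mathbb E\phi(x))^\top\psi\|_1\le\delta$.

*Proof.* For (a), integrate $p_x-\phi(x)^\top\psi$ against $v$. For (b), average it over $x$. ∎

Policies also have short descriptions. The following is an instance of regularized maximum-entropy duality (cf. [24]).

**Lemma 2 (Log-linear policies).** For $0<\rho<1/2$ and $n\ge1$, there is an explicit grid $\Theta\subset\mathbb R^n$ of size $(nb|\mathcal A|/\rho)^{O(n)}$ with the following property. For every density $\mu$, rule $\pi(a|s)$ and measurable $\Phi:\mathbb R^d\times\mathcal A\to[-b,b]^n$, some $\theta\in\Theta$ satisfies

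$$\|\mathbb E_{\mu,\pi_\theta}\Phi-\mathbb E_{\mu,\pi}\Phi\|_\infty\le2\rho,\qquad \pi_\theta(a|s)\propto e^{\theta^\top\Phi(s,a)} .$$

*Proof.* Put $\tau=\rho^2/(2\log|\mathcal A|)$ and minimize

$$\mathbb E_\mu\log\sum_ae^{\theta^\top\Phi(s,a)}-\theta^\top\mathbb E_{\mu,\pi}\Phi+\frac\tau2\|\theta\|_2^2 .$$

The first two terms have a nonnegative sum, and the value at $0$ is $\log|\mathcal A|$. So the minimizer has $\|\theta\|_2\le2\log|\mathcal A|/\rho$. Its first-order condition is $\mathbb E_{\mu,\pi_\theta}\Phi-\mathbb E_{\mu,\pi}\Phi=-\tau\theta$, and this vector has norm at most $\rho$.

The Jacobian of $\theta\mapsto\mathbb E_{\mu,\pi_\theta}\Phi$ is an average of covariance matrices, with entries bounded by $b^2$. Rounding $\theta$ to mesh $\rho/(nb^2)$ therefore adds at most $\rho$ to the error. ∎

### B. Equilibrium Search with Finite-dimensional Approximation

Fix a $\delta$-embedding and a tolerance $\kappa$, and set $\rho=\delta/(m|\mathcal Z|)$. A *label* $\ell=(y,w,\theta)$ has three components.

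1. **A forecast $y$.** It lies in a $\rho$-net, for $\|\cdot\|_\infty$, of $\operatorname{conv}\phi(\mathcal X)$. The net contains $\phi(x_0)$. For each $y$ we fix a finite convex combination $y=\sum_j\alpha_j\phi(x_j)$ and put $\hat\mu_y=\sum_j\alpha_jp_{x_j}$. Then $\|\hat\mu_y-y^\top\psi\|_1\le\delta$.
2. **A promise $w$.** It lies in $\rho\mathbb Z^m$, with $\|w\|_\infty\le H+1$ and with computed seminorm $|w|_\phi\le2H+b+1$.
3. **A policy weight $\theta$.** It lies in the grid of Lemma 2 with $n=m+2$.

Given $(z,\ell)$, evaluate $f,r,\bar r$ at $(s,a,z,\hat\mu_y)$ and set

$$q=r+\gamma\,\phi(f)^\top w,\qquad v=\max_aq,\qquad \Phi=(r,\bar r,\phi(f)).$$

With $s\sim\hat\mu_y$ and $a\sim\pi_\theta$, define

$$\mathsf F=\mathbb E\phi(f),\qquad \mathsf B=\langle v,\psi\rangle,\qquad \mathsf D=\mathbb E[v-q],\qquad \mathsf C=\mathbb E\bar r .\tag{2}$$

These are the next forecast, the value delivered, the loss from not best-responding, and the current welfare.

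A tuple of successor labels $\ell_{z'}=(y_{z'},w_{z'},\theta_{z'})$, one for each $z'$ with $P(z,z')>0$, is *admissible* at $(z,\ell)$ if

$$\mathsf D(z,\ell)\le\kappa,\tag{3a}$$

$$|y_{z'}-\mathsf F(z,\ell)|_\psi\le\kappa\quad\text{for each }z',\tag{3b}$$

$$\Big|w-\sum_{z'}P(z,z')\,\mathsf B(z',\ell_{z'})\Big|_\phi\le\kappa.\tag{3c}$$

**Algorithm 1 (Equilibrium search).**

1. Estimate the quantities (2) for every $(z,\ell)$ by sampling, and clip the estimates to their known ranges. Use them in the tests (3), rounding each summand of (3c) to $\rho\mathbb Z^m$.
2. Form a finite MDP with states $(z,\ell)$, reward $\mathsf C$ and discount $\gamma$. Its actions are the admissible tuples. A tuple leads to $(z',\ell_{z'})$ with probability $P(z,z')$.
3. Repeatedly delete states that have no action, and actions that lead to a deleted state.
4. By value iteration, choose an initial label with $y=\phi(x_0)$ and a deterministic stationary rule that are jointly $\varepsilon/2$-optimal.
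5. This rule assigns a label $\ell_h$ to each history. At $h$, play the log-linear policy of $(z,\ell_h)$.

**Remark 1 (Moments).** For Gaussian noise, $y$ encodes the low-order moments of the population, as in [3]. The promise $w$ records which continuation the agents expect, so equilibrium need not be unique.

## IV. Theoretical Analysis

Without monotonicity, equilibria can react discontinuously to small changes in the model. We therefore never compare the equilibria of two nearby games. We compare only the residuals of the local conditions (3), under one assumption.

**Assumption 1 (Lipschitz interaction).** There is $L>0$ such that, for all $(s,a,z)$, replacing $\mu$ by $\mu'$ changes each of $r$, $\bar r$ and $p_f$ (the last in $L^1$) by at most $L\|\mu-\mu'\|_1$.

The constant $L$ may be arbitrarily large. The following fact is of a standard kind (cf. [25]), and is proved in Appendix A.

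**Lemma 3.** An exact equilibrium exists.

Section IV-A shows that every exact equilibrium gives admissible labels, and that all admissible labels give an approximate equilibrium. Section IV-B proves the lower bound. Hidden constants depend only on $\gamma$, $L$ and $b$.

### A. Error Analysis for Equilibrium Search

Choose $\lambda\in(0,1]$ with $\gamma(2+L)^\lambda<1$, and set

$$\kappa=\varepsilon^{2/\lambda},\qquad\delta=\kappa^2 .$$

We take $\varepsilon$ sufficiently small. Every label satisfies $\|q\|_\infty,\|v\|_\infty=O(1)$.

**Statistical error.** Each coordinate in (2) is the mean of a variable with second moment $O(1)$ that can be sampled with $|\mathcal A|$ queries. For $\mathsf B_i$, draw $s$ in proportion to $|\psi_i|$.

Let $n_*$ be the total number of coordinates over all $(z,\ell)$, and use $O(n_*/(\varepsilon\rho^2))$ samples for each. By Chebyshev's inequality, all estimates are accurate to $\rho$ with probability at least $1-\varepsilon$. We work on this event. Since $m|\mathcal Z|\rho=\delta$, the computed left sides of (3) are within $O(\delta)$ of the true ones.

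**Approximation error.** We first check that the finite MDP misses no equilibrium.

**Proposition 1.** For every exact equilibrium $\pi^*$, some initial label survives Step 3 and has optimal value at least $W(\pi^*)-O(\delta)$.

*Proof.* Let $\mu_h,Q_h,V_h$ belong to $\pi^*$. Applying (1) with $v=V$ gives

$$\mathbb E_{\mu_h,\pi_h^*}[V_h-Q_h]=0\quad\text{for every }h.\tag{4}$$

Each $\mu_h$ equals $\mathbb Ep_x$ for some random $x$. Let $y_h$ be a net point within $\rho$ of $\mathbb E\phi(x)$, taking $y_{z_0}=\phi(x_0)$. Write $\hat\mu_h=\hat\mu_{y_h}$. Lemma 1(b) gives

$$\|\mu_h-y_h^\top\psi\|_1\le2\delta,\qquad\|\mu_h-\hat\mu_h\|_1\le3\delta .\tag{5}$$

Let $w_h$ be the rounding of $\sum_{z'}P(z,z')\langle V_{hz'},\psi\rangle$ to $\rho\mathbb Z^m$. By Lemma 1(a), it is a valid promise. That lemma, (5) and Assumption 1 give $\|q_h-Q_h\|_\infty=O(\delta)$. Hence $\|v_h-V_h\|_\infty=O(\delta)$ for every $h$. Applying Lemma 1(a) to $v_{hz'}-V_{hz'}$ shows that the left side of (3c) is $O(\delta)$.

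Choose $\theta_h$ by applying Lemma 2 to $\hat\mu_h$ and $\pi_h^*$. Replacing $\pi^*_h$ by $\pi_{\theta_h}$ changes $\mathbb Eq$ by $O(m\rho)=O(\delta)$. So (4) and (5) give $\mathsf D=O(\delta)$. Moreover, with errors measured in $L^1$,

$$\mathsf F^\top\psi=\mathbb E_{\hat\mu_h,\pi_h^*}\big[p_{f(s,a,z,\hat\mu_h)}\big]+O(\delta)=\mu_{hz'}+O(\delta)=y_{hz'}^\top\psi+O(\delta).$$

All three residuals are $O(\delta)$, which is below $\kappa$. Each $(z,\ell_h)$ thus has an admissible action leading only to states of the same family, so none of them is deleted. Finally, $\mathsf C(z,\ell_h)=\mathbb E_{\mu_h,\pi_h^*}\bar r+O(\delta)$. Following these labels earns $W(\pi^*)-O(\delta)$. ∎

Next we check that admissible labels describe play in the true game.

**Proposition 2.** The policy $\pi$ returned by Algorithm 1 is an $O(\kappa^\lambda)$-equilibrium. Its welfare is within $O(\kappa^\lambda)$ of its value in the finite MDP.

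*Proof.* Let $\mu_h$ be the true flow of $\pi$, and let $\hat\mu_h,q_h,v_h$ come from its labels. Let $e_t$ be the maximum of $\|\mu_h-\hat\mu_h\|_1$ over histories at date $t$. Then $e_0\le2\delta$.

Replacing $\mu_h$ by $\hat\mu_h$ in the formula for $\mu_{hz'}$ changes it by at most $(1+L)e_t$. The result is within $\delta$ of $\mathsf F^\top\psi$, and by (3b) that is within $O(\kappa)$ of $\hat\mu_{hz'}$. Therefore

$$e_{t+1}\le(1+L)e_t+O(\kappa),\qquad e_t=O\big(\kappa(2+L)^t\big).$$

Since $e_t\le2$, we have $e_t\le2e_t^\lambda$. Our choice of $\lambda$ now gives

$$\sum_t\gamma^t(e_t+\kappa)=O(\kappa^\lambda).\tag{6}$$

Assumption 1, Lemma 1(a) and (3c) yield

$$\|(\mathcal Tv)_h-q_h\|_\infty=O(e_t+\kappa).$$

Because $v_h\ge q_h$, equations (1) and (6) show that every deviation earns at most $\mathbb Ev_{z_0}(s_0)+O(\kappa^\lambda)$.

For $\pi$ itself, (3a) gives $\mathbb E_{\mu_h,\pi_h}[v_h-q_h]=O(e_t+\kappa)$. So $\pi$ earns at least $\mathbb Ev_{z_0}(s_0)-O(\kappa^\lambda)$. The welfare claim follows from (6), since $\mathbb E_{\mu_h,\pi_h}\bar r=\mathsf C(z,\ell_h)+O(e_t)$. ∎

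**Total error and cost.**

**Theorem 1.** There is $C=C(\gamma,L)$ such that the following holds for all small $\varepsilon$ with $m=m(\varepsilon^C)<\infty$. With probability at least $1-\varepsilon$, Algorithm 1 returns an $\varepsilon$-equilibrium $\pi$ that satisfies $W(\pi)\ge W(\pi^*)-\varepsilon$ for every exact equilibrium $\pi^*$. Its cost is at most

$$\big(m|\mathcal A||\mathcal Z|/\varepsilon\big)^{Cm}.$$

*Proof.* Use a smallest $\delta$-embedding, with $b=2$. By Lemma 3 and Proposition 1, Step 4 is feasible. Since $\kappa^\lambda=\varepsilon^2$, Propositions 1 and 2 give both guarantees.

There are $(m|\mathcal A|/\rho)^{O(m)}$ labels, so the sampling fits within the bound. To optimize over admissible tuples, we process the shocks $z'$ one at a time. Condition (3b) concerns each label separately, and (3c) depends only on a sum of rounded vectors. The partial sums take $\rho^{-O(m)}$ values, and we keep the best partial tuple for each value.

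The same routine tests whether an action exists in Step 3. That step needs at most one round per state. Value iteration needs $O(\log(1/\varepsilon))$ sweeps. ∎

**Remark 2 (Optimal policy under commitment).** Suppose a planner chooses, at each history, an instrument from a finite set, and that it enters $f,r,\bar r$. Add the instrument to the label. The same proofs then give a plan and an $\varepsilon$-equilibrium under it, with welfare at most $\varepsilon$ below that of any plan and exact equilibrium.

### B. Lower Bound for Every Noise Law

We now show that a noise law with no small embedding can transmit many separate quantities from one date to the next.

**Lemma 4 (Dual features).** If $m(\delta)\ge n$, there are $\xi_1,\dots,\xi_n\in\mathcal X$ and functions $\zeta_1,\dots,\zeta_n$ with

$$\int\zeta_j\,p_{\xi_i}=\mathbf 1\{i=j\},\qquad\|\zeta_j\|_\infty\le2n/\delta .$$

Conversely, if such a system exists with $\|\zeta_j\|_\infty\le\Psi$, then $m(\delta')\ge n$ whenever $\delta'<1/(n\Psi)$.

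*Proof.* Consider the $j\times j$ matrices $\mathbf K_{il}=\int\chi_lp_{\xi_i}$, where $\xi_i\in\mathcal X$ and $|\chi_l|\le1$. Let $D_j$ be the supremum of $|\det\mathbf K|$, so that $D_0=D_1=1$.

Suppose $D_j>0$, and choose $\mathbf K$ with $|\det\mathbf K|\ge D_j/2$. Define the Nyström-type features $\phi(x)^\top=(\int\chi_lp_x)_l\,\mathbf K^{-1}$. Border $\mathbf K$ with one more point $x$ and one more function $|\chi|\le1$. The Schur complement formula gives

$$\Big|\int\chi\Big(p_x-\sum_i\phi_i(x)p_{\xi_i}\Big)\Big|\le\frac{2D_{j+1}}{D_j}.$$

For $j<n$ there is no $\delta$-embedding of dimension $j$, so $D_{j+1}>\delta D_j/2$.

By induction, some $n\times n$ matrix $\mathbf K$ has $|\det\mathbf K|>\delta D_{n-1}/2>0$. Cramer's rule bounds the entries of its inverse by $2/\delta$. Take $\zeta_j=\sum_l(\mathbf K^{-1})_{lj}\chi_l$.

For the converse, a $\delta'$-embedding of dimension $m$ approximates the $n\times n$ identity by a matrix of rank at most $m$. The entrywise error is below $1/n$, so that matrix is invertible. ∎

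The second ingredient is a hard fixed-point problem, constructed in Appendix B.

**Lemma 5 (Hidden zeros).** There are absolute constants $c_0,C_0>0$ with the following property. Let $N\ge100$ and $k\ge2$ be integers, and put $n=2k+2$ and $M=20N$. There is a random map $g:[-M,M]^n\to\mathbb R^n$ such that, in the supremum norm:

(i) $g$ is bounded by $C_0N$ and is $C_0N^2$-Lipschitz;

(ii) $u_jg_j(u)<0$ whenever $|u_j|>M-1$;

(iii) an algorithm that evaluates $g$ at most $N^{k/2}/20$ times finds a point with $\|g(u)\|_\infty<c_0$ with probability at most $1/10$.

**Theorem 2.** Fix $\gamma$, $L$ and any noise law. Let $\varepsilon$ be small, and suppose that

$$n_0=\min\{m(\varepsilon^{1/12}),\lfloor\varepsilon^{-1/12}\rfloor\}\ge100 .$$

Every randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $2/3$ on every game has cost at least $\varepsilon^{-n_0/100}$. This holds already with two actions and a deterministic two-valued shock.

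*Proof.* In this proof put

$$\delta=\varepsilon^{1/12},\quad N=\lfloor1/\delta\rfloor,\quad k=\lfloor(n_0-3)/2\rfloor,\quad n=2k+2 .$$

Since $n+1\le n_0$, Lemma 4 gives points $\xi_0,\dots,\xi_n$ and dual functions $\zeta_0,\dots,\zeta_n$ bounded by $2\delta^{-2}$. Draw $g$ from Lemma 5. Partition $\mathbb R^d$ into cells $S_1,\dots,S_n$, each of initial mass $1/n$.

*The game.* Let $\mathcal A=\{0,1\}$ and $\bar r=0$. Let $z_0=0$, and $z_t=1$ for $t\ge1$.

When $z=0$, the reward is zero. An agent in $S_j$ has $f=\xi_j$ after action $1$, and $f=\xi_0$ after action $0$.

When $z=1$, set $f=\xi_0$ and

$$r(s,a,1,\mu)=\eta\sum_{j=1}^ng_j(u(\mu))\,\zeta_j(s),$$

where $u_j(\mu)$ is $M(2n\int\zeta_j\mu-1)$ clipped to $[-M,M]$. The map $u(\cdot)$ is $O(\delta^{-4})$-Lipschitz. Hence the size and the Lipschitz constant of $r$ are $O(\eta\delta^{-9})$. Taking $\eta$ to be a small multiple of $\delta^9$ makes the game satisfy our assumptions. Each query to the game needs at most one evaluation of $g$.

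*Its equilibria.* Let $\alpha_j$ be the fraction of cell $S_j$ that plays $1$ at date $0$. At date $1$ we then have $u_j=M(2\alpha_j-1)$. An agent in $S_j$ gains $\gamma\eta g_j(u)$ by playing $1$ instead of $0$, and later actions have no effect. The best deviation therefore gains

$$\frac{\gamma\eta}{2nM}\sum_{j=1}^n\big(M|g_j(u)|-u_jg_j(u)\big).$$

By (ii), the $j$th summand is at least $|g_j(u)|$. Thus every $\varepsilon$-equilibrium has $\|g(u)\|_\infty=O(\varepsilon\delta^{-11})=O(\delta)$.

*The cost.* Run the returned program at date $0$ on $O(\delta^{-7})$ states sampled from each cell. By Chebyshev's inequality, with probability $0.9$ this estimates all the $\alpha_j$ to within a small multiple of $\delta^3$. By (i), the resulting point $\hat u$ has $\|g(\hat u)\|_\infty<c_0$.

The whole procedure succeeds with probability at least $0.6$. Its number of evaluations is $O(\delta^{-8})$ times the algorithm's cost. By (iii), that cost is at least $\delta^9N^{k/2}$ for small $\varepsilon$. Since $N\ge\delta^{-0.9}$, $k\ge(n_0-4)/2$ and $n_0\ge100$, this is at least $\delta^{-0.12n_0}=\varepsilon^{-n_0/100}$. ∎

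The hard games couple agents through many statistics of the distribution. Narrower classes, such as economies with a single price, may be easier.

## V. Consequences for Specific Noise Laws

**Lemma 6.**

(a) The function $m$ is bounded if and only if the $p_x$ span a finite-dimensional space.

(b) For Gaussian noise with $\|x\|\le R$, where $R>0$, we have $m(\delta)=\Theta\big((\log(1/\delta)/\log\log(1/\delta))^d\big)$.

(c) If $p_x$ is uniform on $[x,x+1]$ for $x\in[0,1]$, then $m(\delta)=\delta^{-\Theta(1)}$.

(d) If $p_x=p(\cdot-x)$ for $x\in[0,1]$, where $p$ is smooth and all its derivatives are integrable, then $m(\delta)\le\delta^{-o(1)}$. An example is lognormal income.

The proof is in Appendix C. Estimates like (b) are familiar for Gaussian kernels [26].

**Corollary 1.** Fix $\gamma$, $L$, $|\mathcal A|\ge2$ and $|\mathcal Z|\ge2$. The optimal cost of finding an $\varepsilon$-equilibrium is polynomial in $1/\varepsilon$ if and only if the noise law has finite rank. It is quasi-polynomial if and only if $m(\delta)$ is bounded by a power of $\log(1/\delta)$. In particular:

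| Noise law | Optimal cost |
|---|---|
| Finite rank | $\varepsilon^{-O(1)}$ |
| Gaussian | $\exp\Theta\big(\log^{d+1}(1/\varepsilon)/(\log\log(1/\varepsilon))^d\big)$ |
| Smooth, as in (d) | at most $\exp(\varepsilon^{-o(1)})$ |
| Uniform | $\exp(\varepsilon^{-\Theta(1)})$ |

The constants may depend on the noise law.

*Proof.* Theorem 1 and Lemma 6 give the upper bounds. By Theorem 2, polynomial cost forces $n_0$ to be bounded, and quasi-polynomial cost forces it to be polylogarithmic. In either case $n_0=m(\varepsilon^{1/12})$ for small $\varepsilon$, which proves the two equivalences.

Inserting Lemma 6(b) and (c) into Theorem 2 gives the remaining lower bounds. In the Gaussian case, replacing $\varepsilon$ by a fixed power changes $m$ by only a constant factor. ∎

## VI. Conclusion

The dimension of the spectral dynamics embedding determines the worst-case cost of mean-field equilibrium computation. A small embedding compresses both forecasts and promises, so one can search over all equilibria. When no small embedding exists, the noise can carry a hard fixed-point problem. Under Gaussian noise, aggregate risk, an infinite horizon and welfare maximization together change only the constant in the exponent, compared with a deterministic two-date game.

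## Appendix

### A. Detailed Proof for Lemma 3

Identify policies that agree almost everywhere. Give each $\pi_h(a|\cdot)$ the weak-\* topology of $L^\infty(\mathbb R^d)$. In the product topology, the set of policies is convex, compact and metrizable.

Let $\pi^n\to\pi$. We show by induction on $h$ that $\mu_h^n\to\mu_h$ in $L^1$. By Assumption 1 and the inductive hypothesis, $\mu^n_{hz'}$ is within $o(1)$ in $L^1$ of the density

$$s'\mapsto\sum_a\int\pi_h^n(a|s)\,\mu_h(s)\,p_{f(s,a,z,\mu_h)}(s')\,ds .$$

For almost every $s'$, the factor multiplying $\pi^n_h$ is integrable in $s$. These densities therefore converge almost everywhere to $\mu_{hz'}$. Scheffé's lemma gives convergence in $L^1$.

Unrolling the Bellman equation and using Assumption 1 now shows that $Q_h^n\to Q_h$ uniformly, for each $h$.

Assign to $\pi$ the set of policies $\pi'$ such that

$$\sum_a\int\pi_h'(a|s)\,\big(V_h(s)-Q_h(s,a)\big)\,e^{-\|s\|}\,ds=0\quad\text{for all }h.$$

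This correspondence has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point. All state laws have densities, so (1) shows that the fixed point is an exact equilibrium. ∎

### B. Detailed Proof for Lemma 5

Write $u=(\omega,\mathbf x)$. Here $\omega\in\mathbb C$ serves as a clock, and $\mathbf x\in\mathbb R^k\times\mathbb R^k$ consists of two registers, numbered $0$ and $1$. Put $T=\lfloor N^{k/2}/4\rfloor$.

*The path.* Let $\nu_0=\nu_1=0$. Draw $\nu_2,\dots,\nu_{T+1}$ uniformly without replacement from $\{10,20,\dots,10N\}^k$.

Define $\Gamma=0$ on $[-1,0]$. On $[i,i+1]$, for $0\le i<T$, register $(i+1)\bmod2$ of $\Gamma$ holds $\nu_{i+1}$, while the other register moves linearly from $\nu_i$ to $\nu_{i+2}$. The path is bounded by $10N$ and is $10N$-Lipschitz. Comparing the held registers gives

$$\|\Gamma(t)-\Gamma(t')\|_\infty\ge10\quad\text{for }t,t'\in[-1,T)\text{ with }t-t'\in2\mathbb Z\setminus\{0\}.\tag{7}$$

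*The planar fields.* Let $G_0(\omega)=-\mathrm i-\omega$. On the annulus $2\le|\omega|\le3$, let $G_2(\omega)=G_0(\omega)e^{2\pi\mathrm i|\omega|}$.

Let $\Omega$ be the closed lower half-disc of radius $3$. On $\partial\Omega$, consider the map that equals $G_2$ on the segment $[2,3]$ and $G_0$ elsewhere. It is Lipschitz and nowhere zero. The field $G_0$ winds once around $\partial\Omega$. The extra factor winds $-1$ times, because the segment is traversed from $3$ to $2$.

The boundary map therefore has a Lipschitz logarithm. Extending this logarithm to $\Omega$ and exponentiating gives a nowhere-zero Lipschitz extension $G_1$, which does not depend on $N$ or $k$. Set

$$c_0=\tfrac14\min\{1,\inf|G_1|,\inf|G_2|\}.$$

Define

$$\Sigma=\big([0,3]\times[-1,0]\big)\cup\big([2,3]\times[0,T)\big).$$

We say that $(\varrho,t)$ lies over $\omega=\varrho e^{\mathrm i\pi t}$. Let $\Delta(\varrho,t)$ equal $(G_1-G_0)(\omega)$ on the first piece of $\Sigma$, $(G_2-G_0)(\omega)$ on the second, and zero elsewhere. These definitions agree along their common boundaries for $t<T$.

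*The map.* Write $[a]$ for $a$ clipped to $[0,1]$. Put $\varrho=|\omega|$ and $d_t=\|\mathbf x-\Gamma(t)\|_\infty$, and define

$$g(\omega,\mathbf x)=\big(G_0(\omega),-\mathbf x\big)+\sum_t[T-t]\Big([2-d_t]\,\Delta(\varrho,t),\ \ [3-d_t]\,[2\varrho-3]\,\Gamma(t)\Big).$$

The sum runs over $t\in[-1,T)$ with $\varrho e^{\mathrm i\pi t}=\omega$. It vanishes at $\omega=0$. By (7), at most one of its terms is nonzero.

For $\varrho\le3/2$, the sum equals $([2-\|\mathbf x\|_\infty](G_1-G_0)\mathbf 1_\Omega,\,0)$, which is $O(1)$-Lipschitz. For $\varrho\ge1$, each $t$ is locally an $O(1)$-Lipschitz function of $\omega$. Each term is then $O(N^2)$-Lipschitz, and it tends to zero at $t=-1$ and at $t=T$. Together with $\|\Gamma\|_\infty\le10N$, this proves (i).

If a planar coordinate exceeds $M-1$ in absolute value, the planar part of $g$ is $G_0$. If a register coordinate does, then every $d_t>3$ and the register part is $-\mathbf x$. This proves (ii).

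*Where $g$ is small.* Suppose $\|g(u)\|_\infty<c_0$, so that $\omega\ne0$.

Assume first that no point of $\Sigma$ over $\omega$ has $d_t\le2$. Then the planar part is $G_0(\omega)$, so $|\omega+\mathrm i|<1/2$. Hence $\omega\in\Omega$ and $\varrho<3/2$. The register part is then $-\mathbf x$, so $\|\mathbf x\|_\infty<1$. But the point over $\omega$ with $t\in[-1,0]$ now has $d_t<1$, a contradiction.

So some $(\varrho,t)\in\Sigma$ over $\omega$ has $d_t\le2$. Suppose $t\le T-1$. Either $\varrho\ge2$ or $\Gamma(t)=0$, so the register part is $\Gamma(t)-\mathbf x$. Thus $d_t<1$, and the planar part is $G_1(\omega)$ or $G_2(\omega)$. This contradicts the choice of $c_0$.

Hence $t>T-1$, and one register is within distance $2$ of $\nu_T$.

*Queries.* A *lookup* of a lattice point returns its positions in the list $(\nu_i)$, if any, and the adjacent entries. An evaluation of $g$ can be answered with two lookups, at the roundings of the two registers to $(10\mathbb Z)^k$. Treat the algorithm's output as one more evaluation. There are then at most $T-2$ lookups, and success requires one of them to hit $\nu_T$.

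Call lookup number $j$ *lucky* if it hits some $\nu_i$ with $i>j+1$. Success requires a lucky lookup. Consider a simulated run in which lookup $j$ reports "absent" unless it hits one of $\nu_0,\dots,\nu_{j+1}$. The real and simulated runs agree up to the first lucky lookup.

In the simulation, the point chosen for lookup $j$ depends only on $\nu_0,\dots,\nu_{j+1}$ and the algorithm's randomness. It is therefore lucky with probability at most $T/(N^k-T)$. A union bound gives success probability at most $T^2/(N^k-T)\le1/10$, which proves (iii). ∎

### C. Detailed Proof for Lemma 6

(a) A finite-dimensional span gives an exact embedding. If $n$ of the densities are linearly independent, they have bounded dual functions. Lemma 4 then gives $m(\delta)\ge n$ for small $\delta$.

(b) Rescale so that $\sigma=1$. Let $\varphi$ be the standard Gaussian density, and let $\mathrm H_\beta$ be the orthonormal Hermite polynomials. Then

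$$p_x=\sum_{\beta\in\mathbb N^d}\frac{x^\beta}{\sqrt{\beta!}}\;\mathrm H_\beta\,\varphi .$$

Keep the terms with $|\beta|\le K$. By Cauchy–Schwarz and Parseval, the $L^1$ error is at most

$$\Big(\sum_{j>K}\frac{R^{2j}}{j!}\Big)^{1/2}=e^{-\Omega(K\log K)} .$$

There are $\binom{K+d}{d}$ terms, which gives the upper bound.

For the lower bound, put $a=\min\{1,R/\sqrt d\}$ and $t_i=ai/K$ for $0\le i\le K$. Consider

$$l_i(t)=\prod_{j\ne i}\frac{\sin(t/K)-\sin(t_j/K)}{\sin(t_i/K)-\sin(t_j/K)} .$$

This is a trigonometric sum with frequencies in $[-1,1]$. Its coefficients have total modulus at most $(4K^2/a)^K$. Multiply the coefficient at each frequency $\omega$ by $e^{\omega^2/2}$. The resulting function $\zeta_i$ is bounded by $2(4K^2/a)^K$, and its Gaussian convolution is $l_i$.

Since $l_i(t_j)=\mathbf 1\{i=j\}$, tensor products give a dual system of size $(K+1)^d$ with $\Psi=e^{O(K\log K)}$. Lemma 4 completes the lower bound.

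The Hermite embedding is explicit, with $\|\psi_\beta\|_1\le1$ and $b=e^{R^2/2}$. The objects that Algorithm 1 needs are obtained as follows.

- To estimate $\mathsf B_\beta$, sample from $\varphi$ and weight by $\mathrm H_\beta$.
- For the forecasts, list the mixtures of $m+1$ atoms whose locations and weights lie on grids of mesh $\rho^{O(1)}$. By Carathéodory's theorem these form a net, and there are $\rho^{-O(m)}$ of them.
- The two seminorms are the maximum of a polynomial's modulus on a ball and its Gaussian integral. In fixed dimension, a grid computes each to accuracy $\delta$ in $\rho^{-O(1)}$ operations.

Thus the Gaussian upper bound needs no free precomputation.

(c) Since $\|p_x-p_{x'}\|_1\le2|x-x'|$, rounding $x$ gives $m(\delta)=O(1/\delta)$. Conversely, let $\xi_i=i/n$, and let $I_j$ be the indicator of $(1+(j-1)/n,\,1+j/n]$. The functions $\zeta_j=n(I_j-I_{j+1})$ form a dual system with $\Psi=n$. Hence $m(\delta)\ge n$ whenever $\delta<n^{-2}$.

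(d) Split $[0,1]$ into $n$ equal intervals. On each, expand $x\mapsto p(\cdot-x)$ in $L^1$ to order $j-1$. This uses $nj$ functions and has error at most $n^{-j}\|p^{(j)}\|_1$. Hence $m(\delta)=O_j(\delta^{-1/j})$ for every $j$. ∎
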